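# A Staircase Sparsity Threshold for Variational Significance Tests in the Functional Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We locate the sparsity at which variational tests for the significance of a functional nodal covariate lose their null distribution. The network has two balanced communities with edge probabilities $a\log n/n$ and $b\log n/n$, and the covariate is pure noise. Put
$$I=(\sqrt a-\sqrt b)^2/2,\qquad k=2+\lfloor 4/\log^2(a/b)\rfloor ,$$
and exclude the countably many ratios at which $k$ jumps. The slope is fitted with effective dimension $n^c$, where $0<c<\min(1/5,2I)$. We study the likelihood ratio and Wald statistics of the global variational fit, with nuisance parameters and linear predictors kept bounded. If $I>1/(2k)$, both have the usual Wilks limit, although exact recovery requires $I\ge1$. If $(1-c)/(2k)<I<1/(2k)$, both standardized statistics grow like $n^{1/2-kI+o(1)}$, so the type I error tends to one. The threshold thus runs through $1/4,1/6,1/8,\ldots$ as $a/b$ approaches one. The failure is caused by stars on $k$ vertices, on which the mean-field objective has two almost exactly tied maxima.

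## 1. Introduction

The likelihood of a stochastic block model (SBM) is a sum over all community assignments, and it is commonly replaced by its mean-field variational lower bound (Daudin, Picard and Robin, 2008). Celisse, Daudin and Pierre (2012) studied the consistency of the resulting estimator. Bickel, Choi, Chang and Zhang (2013) proved its asymptotic normality, and a Wilks theorem for the variational likelihood ratio, when the mean degree grows faster than $\log n$. Under the same degree condition, Weng and Feng (2022) obtained asymptotic normality when the labels follow a logistic regression on nodal covariates.

Shang, Sang, Feng and Jin (2024) let the covariate be a curve. Building on Shang and Cheng (2015), they calibrated a variational test for the slope function by a chi-square law with diverging degrees of freedom. Their theorem assumes a mean degree above $(\log n)^{2+\varepsilon}$, so that every label can be recovered. It is natural to ask how far the degree can be lowered before this calibration of a variational fit breaks down.

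Results on clustering do not answer the question. Mean-field iterations attain the optimal misclassification exponent well below exact recovery (Zhang and Zhou, 2020; Liu, Wang and Yue, 2026). A test, however, also depends on how the fitted labels react to the covariate being tested. Mean-field approximations are known to break symmetries, both on very small graphs (Wainwright and Jordan, 2008) and globally in topic models (Ghorbani, Javadi and Montanari, 2019). We show that a rare, local form of this effect decides whether the test is valid.

This article makes three contributions, all for two balanced communities under the assumptions of Section 4. First, we prove a variational Wilks theorem at a fraction $1/(2k)$ of the exact recovery threshold, where the integer $k$ depends only on the ratio of the edge probabilities. To our knowledge, earlier variational Wilks theorems for block models all need degrees of larger order than $\log n$. Second, we show that the fraction cannot be lowered: immediately below it, an irrelevant covariate is declared significant with probability tending to one. The range in which we prove failure has width proportional to the exponent of the effective dimension, so it comes from the functional nature of the covariate. Third, we identify $\log n$, with constant one, as the smallest mean degree that suffices for all admissible ratios.

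Sections 2 and 3 describe the model and the tests. Section 4 states the results, Section 5 gives an example, and Section 6 concludes. The proofs are in the supplementary material that follows the references.

## 2. Functional Stochastic Block Model

Each vertex $i\in\{1,\dots,n\}$ has an observed curve $X_i\in L^2[0,1]$ and a hidden label $Z_i\in\{-1,1\}$. The pairs $(X_i,Z_i)$ are i.i.d., with
$$\mathbb P(Z_i=z\mid X_i)=\frac{e^{z(\alpha+f_i)}}{2\cosh(\alpha+f_i)},\qquad f_i=\int_0^1X_i(t)\beta(t)\,dt .$$
The slope $\beta$ lies in the Sobolev space $H^m[0,1]$. Given the labels and curves, the edges $A_{ij}=A_{ji}$, $i<j$, are independent Bernoulli variables with means $\rho S_{Z_iZ_j}$. Here $\rho=\log n/n$, $S$ is a symmetric $2\times2$ matrix, and $A_{ii}=0$. This is the two-community model of Shang et al. (2024), with the regression parameters halved.

## 3. Variational Nonparametric Testing

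We test $H_0:\beta=0$, treating $\alpha$ and all three entries of $S$ as unknown. Describe a product distribution on the labels by its mean $q\in[-1,1]^n$, and let $\operatorname{Ent}(q_i)$ be the entropy of its $i$th factor. With $J(\beta)=\int_0^1|\beta^{(m)}|^2$, the penalized variational objective is
$$F(q,S,\alpha,\beta)=\sum_{i<j}\sum_{y,y'=\pm1}\frac{(1+yq_i)(1+y'q_j)}4\log\{(\rho S_{yy'})^{A_{ij}}(1-\rho S_{yy'})^{1-A_{ij}}\}+\sum_i\operatorname{Ent}(q_i)+\Lambda(q,\alpha,\beta),$$
where
$$\Lambda(q,\alpha,\beta)=\sum_i\{q_i(\alpha+f_i)-\log 2\cosh(\alpha+f_i)\}-\frac\lambda2J(\beta).$$

Fix a large constant $M$ and impose $M^{-1}\le S_{yy'}\le M$, $|\alpha|\le M$ and $\max_i|f_i|\le M$. Let $(\hat q,\hat S,\hat\alpha,\hat\beta)$ be any global maximizer of $F$. Let $(\tilde q,\tilde S,\tilde\alpha)$ be a global maximizer under $\beta=0$, chosen as a function of $A$. We call these the full fit and the null fit.

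Put $V(\beta)=\mathbb E(\int X\beta)^2$ and $\|\beta\|^2=V(\beta)+\lambda J(\beta)/n$. The variational likelihood ratio and Wald statistics are
$$T_n=F(\hat q,\hat S,\hat\alpha,\hat\beta)-F(\tilde q,\tilde S,\tilde\alpha,0),\qquad W_n=\frac n2\|\hat\beta\|^2 .$$

Apart from the bound $M$, $\hat\beta$ is the estimator of Shang et al. (2024). Their statistic evaluates the complete-data likelihood at exactly recovered labels, which are unavailable in our range. We therefore use $T_n$, the penalized form of the statistic of Bickel et al. (2013, Section 4), together with $W_n$. Neither needs a separate label estimate.

## 4. Asymptotic Analysis

For fixed positive numbers $a\neq b$, define
$$\tau=\frac12\log\frac ab,\qquad I=\frac{(\sqrt a-\sqrt b)^2}{2},\qquad k=\lfloor\tau^{-2}\rfloor+2 .$$

**Assumption 1.** The data are generated with $\alpha=0$, $\beta=0$ and $S=S^0$, where $S^0_{++}=S^0_{--}=a$ and $S^0_{+-}=b$. Moreover, $a,b\in(M^{-1},M)$ and $\tau^{-2}$ is not an integer.

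**Assumption 2.** $\mathbb EX=0$, and $\mathbb E(\int X\beta)^4\le CV(\beta)^2$ for all $\beta\in H^m$. The norm $(V+J)^{1/2}$ is equivalent to the Sobolev norm. There is a complete system $(\varphi_\nu)$ in $H^m$ with $V(\varphi_\nu,\varphi_{\nu'})=\delta_{\nu\nu'}$ and $J(\varphi_\nu,\varphi_{\nu'})=\omega_\nu\delta_{\nu\nu'}$, where $1+\omega_\nu\asymp\nu^{2\zeta}$ and $\zeta>1/2$.

**Assumption 3.** $\lambda=nh^{2\zeta}$, where $h=n^{-c}$ and $0<c<\min(1/5,2I)$.

**Remark 4.1.** Assumption 1 allows both $a>b$ and $a<b$, and it gives
$$|\tau|\sqrt{k-2}<1<|\tau|\sqrt{k-1}.\tag{4.1}$$
Exact recovery is impossible when $I<1$ (Abbe, Bandeira and Hall, 2016). Shang et al. (2024) examine the size of their test numerically at this symmetric null, although their theorems exclude label-symmetric parameters. Assumption 2 is of the kind used in that paper, but needs no supremum bound on $\varphi_\nu$. Every bandwidth in their testing theorem has $c<1/5$. The condition $c<2I$ makes the average misclassification negligible on the scale of the test.

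The next proposition describes the obstruction. It concerns the graph alone.

**Proposition 4.2.** *Suppose that Assumption 1 holds and $kI<1/2$. Fix a sufficiently small $\epsilon>0$ and let $N=\lceil n^{1-kI-\epsilon}\rceil$. With probability tending to one, there are vectors $\Delta^1,\dots,\Delta^N\in\mathbb R^n$, determined by $(Z,A)$, with the following properties.*

1. *Their supports are disjoint, and $c_0\le\|\Delta^j\|_2\le\|\Delta^j\|_1\le C$ for positive constants $c_0,C$.*
2. *For every $\mathcal J\subset\{1,\dots,N\}$, the vector $q=\tilde q+\sum_{j\in\mathcal J}\Delta^j$ lies in $[-1,1]^n$ and satisfies*
$$F(q,\tilde S,\tilde\alpha,0)\ge F(\tilde q,\tilde S,\tilde\alpha,0)-Nn^{-kI+(k+2)\epsilon}.$$

Each $\Delta^j$ reverses the fitted labels on a star of $k$ vertices, each of which has equally many outside neighbors in the two communities. By (4.1), $k$ is the smallest size at which the mean-field objective of a tree fails to be concave.

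Balance alone does not give a close enough tie, because the neighbors are themselves slightly uncertain. The main step of the proof shows that their combined effect takes only $n^{o(1)}$ values, up to an error below $1/n$. It therefore cancels with probability $n^{-o(1)}$.

Let $D_p=\sum_\nu(1+h^{2\zeta}\omega_\nu)^{-p}$. This is the quantity $m_p/h$ of Shang et al. (2024), and the standardization below is theirs.

**Theorem 4.3.** *Suppose that Assumptions 1–3 hold, and let $\mathcal Z_n$ be either*
$$\frac{2T_n-D_1}{\sqrt{2D_2}}\qquad\text{or}\qquad\frac{2W_n-D_1}{\sqrt{2D_2}} .$$

1. *If $I>1/(2k)$, then $\mathcal Z_n\to N(0,1)$ in distribution.*
2. *If $(1-c)/(2k)<I<1/(2k)$, then for every $\epsilon>0$,*
$$\mathbb P\big(n^{1/2-kI-\epsilon}\le\mathcal Z_n\le n^{1/2-kI+\epsilon}\big)\to1 .$$
*In particular, at every fixed nominal level the type I error tends to one.*

The exponent has a simple reading. Under $H_0$, the fitted slope produces linear predictors of size $(nh)^{-1/2}$. Each of roughly $n^{1-kI}$ tied stars turns to agree with this noise, so their gains all have the same sign. The total exceeds the null standard deviation $h^{-1/2}$ once there are more than $\sqrt n$ stars.

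The mean degree is asymptotic to $\bar d\log n$, where $\bar d=(a+b)/2$. Since $I=\bar d(1-\operatorname{sech}\tau)$, the threshold lies at
$$\bar d=d_*(\tau):=\frac1{2k(1-\operatorname{sech}\tau)} .$$

**Corollary 4.4.** *Under Assumptions 1–3, $\bar d\ge1$ implies $\mathcal Z_n\to N(0,1)$. For every $d<1$, there are $a,b,c$ satisfying Assumptions 1 and 3 with $\bar d>d$ for which, under Assumption 2, $\mathcal Z_n\to\infty$ in probability.*

**Remark 4.5.** The proof of part 1 also covers a centered covariate of fixed dimension $p$ with nonsingular covariance, finite fourth moments and $\lambda=0$. The limit of $2T_n$ and $2W_n$ is then $\chi^2_p$.

The failure in part 2 is due to refitting the labels. Lemma S.4(c) shows that the score statistic computed from the null fit keeps its normal limit throughout Assumptions 1–3.

## 5. An Example

The first steps of the staircase are as follows, with the ranges rounded.

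| $\max(a/b,\,b/a)$ | $k$ | Threshold for $I$ |
|---|---|---|
| above $e^2\approx7.39$ | 2 | $1/4$ |
| 4.11 to 7.39 | 3 | $1/6$ |
| 3.17 to 4.11 | 4 | $1/8$ |
| 2.72 to 3.17 | 5 | $1/10$ |

The simulations of Shang et al. (2024) use edge probabilities $1.2\rho_n$ and $0.3\rho_n$, so $k=4$. Take $n\rho_n=x\log n$, which gives $I=0.15x$, and any $c\in(0,1/5)$. Exact recovery needs $x\ge20/3$. Under Assumption 2, both tests have their nominal asymptotic size for $x>5/6$. Their size tends to one for $5(1-c)/6<x<5/6$. The condition $c<2I$ holds automatically in both ranges.

## 6. Conclusions

For two balanced communities, variational significance tests stay calibrated far below exact recovery. They break down when the smallest trees that break mean-field symmetry outnumber $\sqrt n$.

Our results are asymptotic and concern global maximizers. They do not cover the point $I=1/(2k)$, integer values of $\tau^{-2}$, or asymmetric nulls. They also leave open the range $I\le(1-c)/(2k)$, where the fitted nuisance parameters may break the ties more strongly than the covariate does.

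---

# Supplementary Material

Write $L=\log n$, and let $d_i$ be the degree of vertex $i$. The number $\epsilon>0$ is fixed and sufficiently small in terms of $a,b,c$. Positive constants $C,c_0$ may change between lines and do not depend on $n$, which is taken large. "Whp" means with probability tending to one.

Inequalities and absolute values of vectors and matrices are entrywise. For a matrix, $\|\cdot\|_1$ is the largest absolute column sum. Under Assumption 1, $X$ is independent of $(Z,A)$.

## S.1. Properties of the graph

Define
$$\ell_i=2\tau Z_i\sum_jA_{ij}Z_j,\qquad w_i=\min\{1,n^{\epsilon/2}e^{-\ell_i}\},\qquad G_i=\{g\in\mathbb R:|2Z_ig-\ell_i|\le\epsilon L/4\}.$$
For $g$ in the interval $G_i$,
$$\operatorname{sech}^2g\le w_i,\qquad (1-Z_i\tanh g)/2\le w_i.\tag{S1}$$

Let $\mathcal B=\{i:\ell_i\le\epsilon L\}$, so that $w_i\le n^{-\epsilon/2}$ outside $\mathcal B$. In the subgraph induced on $\mathcal B$, call a component *small* if it is a tree with fewer than $k$ vertices. Let $\mathcal K$ be the union of the other components, and put
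$$\mu=n^{1-kI+(k+1)\epsilon}.$$

Let $\mathcal G$ be the set of labelled graphs with maximum degree at most $C_0L$. By the Chernoff bound we may fix $C_0>a+b$ with $\mathbb P(\mathcal G^c)\le n^{-3}$.

**Lemma S.1.** *Whp $(Z,A)\in\mathcal G$, $|\sum_iZ_i|\le\sqrt nL$, and the following hold.*

- *(a) $\sum_iw_i\le n^{1-I+\epsilon}$ and $|\mathcal K|\le n^{-\epsilon}\mu$.*
- *(b) Every vertex has at most $C$ neighbors in $\mathcal B$.*
- *(c) $|u^\top(A-\mathbb E[A\mid Z])v|\le Cn\sqrt L$ for all $u,v\in[-1,1]^n$.*
- *(d) For fixed $\eta>0$ and a suitable $\eta'>0$, every nonempty set $U$ with $|U|\le\eta'n$ spans fewer than $\eta L|U|$ edges.*

*Proof.* Since $ae^{-\tau}=be^\tau=\sqrt{ab}$, we have $\mathbb Ee^{-\ell_i/2}=(1-\rho I)^{n-1}$. The bound $w_i\le n^{\epsilon/4}e^{-\ell_i/2}$ and Markov's inequality give the first claim in (a).

Let $U\subset U'$ have bounded size, and condition on the labels and edges inside $U'$. The vertices outside $U'$ contribute independently, so
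$$\mathbb E\exp\Big(-\frac12\sum_{i\in U}\ell_i\Big)\le C\{1-|U|\rho I+O(\rho^2)\}^{n-|U'|}\le Cn^{-|U|I}.$$
The conditional probability that $U\subset\mathcal B$ is therefore at most $Cn^{-|U|(I-\epsilon/2)}$.

Hence the expected number of $k$-vertex trees inside $\mathcal B$ is at most $CL^{k-1}n^{1-kI+k\epsilon/2}$. The expected number of cycles of length below $k$ inside $\mathcal B$ tends to zero. This proves (a). The expected number of vertices with at least $j$ neighbors in $\mathcal B$ is at most $CL^jn^{1-j(I-\epsilon/2)}$, and a large fixed $j$ gives (b).

Part (c) follows from Bernstein's inequality and a union bound over the $4^n$ pairs of sign vectors. The failure probability in (d) is at most
$$\sum_{1\le s\le\eta'n}\Big\{\frac{en}s\Big(\frac{Cs}{\eta n}\Big)^{\eta L}\Big\}^s,$$
which tends to zero if $C\eta'/\eta\le1/2$. ∎

By (4.1), we can fix $\tau'>|\tau|$ with $\tau'\sqrt{k-2}<1$. Set
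$$\Omega=\operatorname{diag}(w_i1_{\{i\notin\mathcal K\}}),\qquad P=\tau'\Omega A,\qquad\Gamma=\sum_{j\ge0}P^j .$$

**Lemma S.2.** *For every labelled graph in $\mathcal G$, $\|\Gamma\|_1\le CL$. For nonnegative vectors $u,v$, the inequality $u\le Pu+v$ implies $u\le\Gamma v$. For all nonnegative $u,v$,*
$$u^\top\Gamma\Omega v\le CL\Big(\sum_iw_iu_i^2\Big)^{1/2}\Big(\sum_iw_iv_i^2\Big)^{1/2}.\tag{S2}$$

*Proof.* Write $P=P_1+P_2$, where $P_1$ contains the rows in $\mathcal B\setminus\mathcal K$. Then $\|P_2\|_1\le CLn^{-\epsilon/2}$. If $\Pi$ is the coordinate projection on $\mathcal B\setminus\mathcal K$, then
$$P_1^j\le\tau'^j(\Pi A\Pi)^{j-1}\Pi A.$$
The blocks of $\Pi A\Pi$ are trees with at most $k-2$ edges. Their spectra are symmetric, so their spectral norms are at most $\sqrt{k-2}$. Thus $\Gamma_1=\sum_jP_1^j$ has $\|\Gamma_1\|_1\le CL$. The same bound follows for $\Gamma=\Gamma_1\sum_j(P_2\Gamma_1)^j$.

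The second claim follows by iteration. Finally, $\Gamma\Omega$ is symmetric and nonnegative, and its $i$th column sum is at most $CLw_i$. The Cauchy–Schwarz inequality gives (S2). ∎

## S.2. Location of the two fits

Let $F_\gamma(q)=\gamma\sum_{i<j}A_{ij}q_iq_j+\sum_i\operatorname{Ent}(q_i)$. As a function of $q$,
$$F=\text{const}+F_\gamma(q)+\sum_i(\alpha+f_i+\gamma'd_i+\kappa'L)q_i+\rho\kappa\sum_{i<j}q_iq_j .\tag{S3}$$
The coefficients $\gamma,\gamma',\kappa,\kappa'$ are bounded Lipschitz functions of $S$, uniformly in $n$. They satisfy
$$\gamma=\tfrac14\log(S_{++}S_{--}/S_{+-}^2)+O(\rho),\qquad|\gamma'|+|\kappa'|\le C|S_{++}-S_{--}| .$$
Maximizing over one coordinate shows that either fit has $q_i=\tanh g_i$, where
$$g_i=\alpha+f_i+\gamma'd_i+\kappa'L+\sum_{j\ne i}(\gamma A_{ij}+\rho\kappa)q_j.\tag{S4}$$
Exchanging the names of the fitted communities changes neither $F$ nor $\|\beta\|$.

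**Lemma S.3.** *After such an exchange if necessary, each fit has $S\to S^0$ in probability. Whp, $g_i\in G_i$ for all $i$.*

*Proof.* Work on the event of Lemma S.1. Put
$$\pi_{zy}=\frac1n\sum_{i:Z_i=z}\frac{1+yq_i}2,\qquad \mathsf d(x,x')=x\log(x/x')-x+x'.$$
Compare the fit with the feasible point $(Z,S^0,0,0)$. The entropy and the unpenalized part of $\Lambda$ are $O(n)$, and the penalty is nonnegative. By Lemma S.1(c),
$$0\le F(q,S,\alpha,\beta)-F(Z,S^0,0,0)\le-\frac{nL}2\Big\{\sum_{z,z',y,y'}\pi_{zy}\pi_{z'y'}\mathsf d(S^0_{zz'},S_{yy'})-o(1)\Big\}.$$
At any limit point, therefore, $S_{yy'}=S^0_{zz'}$ whenever $\pi_{zy}\pi_{z'y'}>0$. A column of $\pi$ with two positive entries would force $a=b$. Since its rows sum to $1/2$, $\pi$ is half a permutation matrix and $S=S^0$. After relabelling, $u_i=(1-Z_iq_i)/2$ satisfies $\sum_iu_i=o(n)$.

Now (S4) gives, uniformly in $i$,
$$|2Z_ig_i-\ell_i|\le o(L)+C\sum_jA_{ij}u_j.$$
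For a small constant $\eta$, let $U=\{i\notin\mathcal B:u_i>\eta\}$, so that $|U|=o(n)$. Let $d_U(i)$ count the neighbors of $i$ in $U$. By Lemma S.1(b), choosing $\eta$ small yields
$$|2Z_ig_i-\ell_i|\le\epsilon L/4+Cd_U(i).$$
For $i\in U$ we have $\ell_i>\epsilon L$ and $2Z_ig_i\le\log(1/\eta)$, so $d_U(i)\ge c_0L$. Lemma S.1(d) forces $U=\emptyset$, and the claim follows. ∎

We use this labelling from now on. Both fitted matrices are interior, so
$$\rho S_{yy'}=\frac{\sum_{i\ne j}A_{ij}(1+yq_i)(1+y'q_j)}{\sum_{i\ne j}(1+yq_i)(1+y'q_j)}.\tag{S5}$$
Let $\bar q=n^{-1}\sum_i\tilde q_i$. By (S1) and Lemma S.1(a), whp
$$\|\tilde q-Z\|_1\le2n^{1-I+\epsilon},\qquad\tanh\tilde\alpha=\bar q=O(n^{-I+\epsilon}+Ln^{-1/2}).\tag{S6}$$

## S.3. The covariates

Put $D=n^c$ and $s_n=\sqrt{D/n}$. Use the basis $\varphi_\nu/(1+h^{2\zeta}\omega_\nu)^{1/2}$ to identify $(H^m,\|\cdot\|)$ with $\ell^2$. Then $f_i=\langle x_i,\beta\rangle$, where the $x_i$ are centered and i.i.d. with covariance $\Sigma=\operatorname{diag}\{(1+h^{2\zeta}\omega_\nu)^{-1}\}$.

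We have $\operatorname{tr}\Sigma^p=D_p\asymp D$ for each integer $p\ge1$. Assumption 2 and Minkowski's inequality give $\mathbb E\|x_i\|^4\le CD^2$. Define the score
$$\beta^*=\frac1n\sum_i(\tilde q_i-\bar q)x_i .$$
For a direction $(\delta,\beta)$, write $\xi_i=\delta+\langle x_i,\beta\rangle$ and $t^2=\delta^2+\|\beta\|^2$.

**Lemma S.4.** *The following hold, with (a) and (b) uniform in $(\delta,\beta)$.*

- *(a) If $v_i\in[0,1]$ are functions of $(Z,A)$ and $\sum_iv_i\le s$ whp, then*
$$\sum_iv_i\xi_i^2\le O_P(s+D^2)t^2,\qquad \sum_iv_i|\xi_i|\le O_P(s+D^2)t.$$
- *(b) $\sum_i\xi_i^2+\lambda J(\beta)=nt^2\{1+o_P(D^{-1/2})\}$ and $\max_i\xi_i^2\le o_P(D^{-1/2})\,t^2/s_n^2$.*
- *(c) $(n\|\beta^*\|^2-D_1)/\sqrt{2D_2}\to N(0,1)$ and $nV(\beta^*)/D_2\to1$ in probability.*

*Proof.* Condition on $(Z,A)$. The centered version of $\sum_iv_i(1,x_i)\otimes(1,x_i)$ has expected squared Hilbert–Schmidt norm at most $CD^2s$. Hence
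$$\Big|\sum_iv_i\{\xi_i^2-\delta^2-V(\beta)\}\Big|\le O_P(D\sqrt s)\,t^2 .$$
This and Cauchy–Schwarz give (a). Taking $v_i=1$ gives the first claim in (b). The second follows from $\max_i\|x_i\|^2=O_P(D\sqrt n)$ and $c<1/5$.

For (c), put $e_i=\tilde q_i-\bar q$. By (S6) and $c<2I$, we have $n^{-1}\sum_i|e_i-Z_i|=o(D^{-1/2})$ whp. Consider
$$n\|\beta^*\|^2-\frac1n\Big\|\sum_iZ_ix_i\Big\|^2=\frac1n\sum_{i,j}(e_ie_j-Z_iZ_j)\langle x_i,x_j\rangle .$$
The diagonal part has conditional absolute mean $o(\sqrt D)$. The rest is centered with conditional variance $o(D)$. Also $n^{-1}\sum_i\|x_i\|^2=D_1+O_P(D/\sqrt n)$. It remains to treat $(2/n)\sum_{i<j}H_{ij}$, where $H_{ij}=\langle Z_ix_i,Z_jx_j\rangle$.

Hall (1984, Theorem 1) states that a degenerate U-statistic $\sum_{i<j}H_{ij}$ is asymptotically normal with mean zero and variance $n^2\mathbb EH_{12}^2/2$ if
$$\frac{\mathbb E\{\mathbb E(H_{13}H_{23}\mid\text{observations }1,2)^2\}+n^{-1}\mathbb EH_{12}^4}{(\mathbb EH_{12}^2)^2}\to0 .$$
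Here $\mathbb EH_{12}^2=D_2$, and the ratio is at most $(D_4+CD^2/n)/D_2^2\to0$.

Finally, $nV(\beta^*)$ has conditional mean $D_2\{1+o(1)\}$ and conditional variance $O(D+D^2/n)$. ∎

The second derivative of $\Lambda(q,\cdot,\cdot)$ does not depend on $q$. By (b) and (S6), in direction $(\delta,\beta)$ it is whp
$$\begin{cases}\text{at most }-c_0nt^2&\text{on the feasible set},\\ -nt^2\{1+o_P(D^{-1/2})\}&\text{within distance }O_P(s_n)\text{ of }(\tilde\alpha,0).\end{cases}\tag{S7}$$
In the second region the constraints are whp inactive. Since $\|\beta^*\|=O_P(s_n)$,
$$\Lambda(\tilde q,\tilde\alpha,\beta^*)-\Lambda(\tilde q,\tilde\alpha,0)=\frac n2\|\beta^*\|^2+o_P(\sqrt D).\tag{S8}$$

## S.4. The upper bound and proof of Theorem 4.3(1)

Assume $kI>(1-c)/2$, and take $\epsilon$ so small that $\mu=o(ns_n)$. We prove that, up to terms $o_P(\sqrt D)$,
$$\frac n2\|\beta^*\|^2\le T_n\le W_n\le\frac n2\|\beta^*\|^2+O_P(\mu s_n).\tag{S9}$$
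The first inequality follows from (S8).

Let $\Delta=\hat q-\tilde q$, and define $\xi_i$ and $t$ from the direction $(\hat\alpha-\tilde\alpha,\hat\beta)$. By (S5), $|\hat S-\tilde S|\le C\|\Delta\|_1/n$. Subtracting the two versions of (S4) and using (S1) gives
$$|\Delta|\le P|\Delta|+\Omega v+2\cdot1_{\mathcal K},\qquad v_i=|\xi_i|+C\rho\|\Delta\|_1 .$$
Since also $|\Delta_i|\le2$, Lemma S.2 yields
$$|\Delta|\le\Gamma\Omega v+2z,\qquad z_i=\min\{1,(\Gamma1_{\mathcal K})_i\}.\tag{S10}$$
The vector $z$ depends only on $(Z,A)$, and $\sum_iz_i\le CL|\mathcal K|\le\mu$.

Sum (S10) over $i$. Because $L\rho\sum_iw_i=o(1)$, we obtain
$$\|\Delta\|_1\le CL\Big(\sum_iw_i|\xi_i|+|\mathcal K|\Big).$$
Note that $L^2(n^{1-I+\epsilon}+D^2)=o(n/\sqrt D)$. Lemma S.4(a) therefore gives $\rho\|\Delta\|_1=o_P(1)(t+s_n)$. Applying (S2) and Lemma S.4(a) to (S10), we find
$$\sum_i|\Delta_i\xi_i|\le o_P(n/\sqrt D)\,t(t+s_n)+O_P(\mu+D^2)\,t.\tag{S11}$$

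Consider $\Lambda(\hat q,\cdot,\cdot)$ on the segment from $(\tilde\alpha,0)$ to its maximizer $(\hat\alpha,\hat\beta)$. Its initial derivative is
$$\Theta=n\langle\beta^*,\hat\beta\rangle+\sum_i\Delta_i\xi_i .$$
The first line of (S7) gives $\Theta\ge c_0nt^2$. Together with (S11), this shows $t=O_P(s_n)$.

The maximizer is thus interior, and the second line of (S7) gives $\Theta=nt^2+o_P(\sqrt D)$. Use $\langle\beta^*,\hat\beta\rangle\le(\|\beta^*\|^2+t^2)/2$, (S11) and $D^2s_n\to0$ to conclude that
$$W_n\le\frac n2t^2\le\frac n2\|\beta^*\|^2+O_P(\mu s_n)+o_P(\sqrt D).$$

Finally, $(\hat q,\hat S,\hat\alpha,0)$ is feasible under the null. Expanding about the interior maximizer with (S7),
$$T_n\le\Lambda(\hat q,\hat\alpha,\hat\beta)-\Lambda(\hat q,\hat\alpha,0)=W_n+o_P(\sqrt D).$$
This proves (S9).

If $kI>1/2$, choose $\epsilon$ with $\mu=o(\sqrt n)$. Then $\mu s_n=o(\sqrt D)$, and Lemma S.4(c) proves part 1.

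For Remark 4.5, take $D=p$ and let $\Sigma$ be the identity. The same bounds hold, and the ordinary central limit theorem replaces Hall's theorem. ∎

## S.5. Proof of Proposition 4.2

In this section $kI<1/2$.

**Step 1: a concentration bound.** Let $\Phi:\mathcal G\to[-nL^C,nL^C]$. Suppose that $\Phi$ changes by at most $jL^C$ between any two members of $\mathcal G$ that differ only in the labels and incident edges of $j$ vertices.

Generate the graph from $n$ independent coordinates. The $i$th holds $Z_i$ and, for each $j<i$, two Bernoulli variables with means $\rho a$ and $\rho b$. Extend $\Phi$ to the whole product space with the same bound and the same Hamming Lipschitz constant. The bounded differences inequality (McDiarmid, 1989) gives
$$\mathbb P\big(\mathcal G\cap\{|\Phi-\mathbb E\Phi1_{\mathcal G}|>n^{1/2+\epsilon}\}\big)\le n^{-3}.\tag{S12}$$

**Step 2: the null fit is almost symmetric.** We claim that whp
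$$\vartheta:=|\bar q|+|\tilde S_{++}-\tilde S_{--}|\le C\mu/n.\tag{S13}$$

For a graph in $\mathcal G$ and $|\gamma|\le\tau'$, consider the equations
$$q_i=Z_i\quad(i\in\mathcal K),\qquad q_i=\tanh\Big\{\operatorname{proj}_{G_i}\Big(\gamma\sum_jA_{ij}q_j\Big)\Big\}\quad(i\notin\mathcal K).$$
By (S1), the right sides at $q$ and $q'$ differ by at most $P|q-q'|$. Lemma S.2 therefore gives a unique solution $q^\gamma$. This solution changes sign under $Z\mapsto-Z$.

The $i$th equation is determined by the labelled ball of radius $k$ about $i$. Altering $j$ vertices thus changes at most $jL^C$ equations. By Lemma S.2, it changes $q^\gamma$ by at most $jL^C$ in $\ell^1$.

Hence (S12) applies to $\sum_iq_i^\gamma$ and $\sum_id_iq_i^\gamma$, which have mean zero on $\mathcal G$. Whp both are at most $n^{1/2+\epsilon}$ in absolute value for all $\gamma\in n^{-1}\mathbb Z\cap[-\tau',\tau']$.

Choose such a $\gamma$ within $1/n$ of the coefficient $\tilde\gamma$ of the null fit. By (S4), (S6) and Lemma S.3,
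$$|\tilde q-q^\gamma|\le P|\tilde q-q^\gamma|+CL(\vartheta+n^{-1})\Omega\mathbf 1+2\cdot1_{\mathcal K}.$$
Thus $\|\tilde q-q^\gamma\|_1\le o(n)(\vartheta+n^{-1})+\mu$. On the other hand, (S5) gives
$$\vartheta\le\frac Cn\Big|\sum_i\tilde q_i\Big|+\frac C{nL}\Big|\sum_id_i\tilde q_i\Big|\le Cn^{-1/2+\epsilon}+\frac Cn\|\tilde q-q^\gamma\|_1 .$$
These two bounds prove (S13).

By (S3) and (S13), for feasible changes $\Delta$ with $\|\Delta\|_1\le C\mu$,
$$F(\tilde q+\Delta,\tilde S,\tilde\alpha,0)-F(\tilde q,\tilde S,\tilde\alpha,0)=F_{\tilde\gamma}(\tilde q+\Delta)-F_{\tilde\gamma}(\tilde q)+O(L\mu/n)\|\Delta\|_1.\tag{S14}$$

**Step 3: typical branches have few possible effects.** Put $\psi=\tau(a-b)>0$ and fix an integer $R\ge4/\psi$.

A *branch* is a rooted tree of depth $R+1$ with a sign $\varsigma_{vv'}$ on each edge. It is *regular* if every vertex at depth at most $R$ has at most $C_0L$ children, whose edge signs sum to within $L^{2/3}$ of $(a-b)L/2$. Vertices at depth less than $R$ are *free*.

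Take a regular branch, $x\in[-1,1]$ and $|\gamma-\tau|\le|\tau|/8$. Fix values $u_v\in[0,n^{-\psi/2}]$ at depth $R$, and write $p_v=1-2u_v$. Define
$$\Psi(x)=\max\Big\{\gamma xp_{\rm root}+\gamma\sum_{vv'}\varsigma_{vv'}p_vp_{v'}+\sum_{v\text{ free}}\operatorname{Ent}(p_v)\Big\}.$$
The maximum is over $u_v\in[0,n^{-\psi/2}]$ at the free vertices. The edge sum runs over edges meeting a free vertex.

Let $Y_v$ be the sum of the signs of all branch edges at $v$. Let $x_v=x$ at the root and $x_v=0$ elsewhere. Regularity gives $e^{-2\gamma Y_v}\le n^{-3\psi/4}$. Each unconstrained coordinatewise optimum therefore lies in the allowed interval, and a maximizer solves
$$u_v=\chi\Big(e^{-2\gamma(Y_v+x_v)}\exp\Big\{4\gamma\sum_{v'\sim v}\varsigma_{vv'}u_{v'}\Big\}\Big),\qquad\chi(s)=\frac s{1+s}.\tag{S15}$$
On $\{\|u\|_\infty\le2n^{-\psi/2}\}$, the right side has Lipschitz constant at most $CLn^{-3\psi/4}$ in the supremum norm. The maximizer is thus unique, and $\Psi'(x)=\gamma(1-2u_{\rm root})$.

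In (S15), replace $\chi$ and the factor $\exp\{\cdot\}$ by their Taylor polynomials of degree $R$ at zero. Iterate from $u^{(0)}=0$, defining $u^{(j)}$ at depths at most $R-j$. Each step has Taylor error $o(n^{-(R+1)\psi/2})$. Induction with the Lipschitz bound gives
$$|u_v^{(j)}-u_v|\le n^{-(j+1)\psi/2},\qquad0\le j\le R .$$
Call the function $U(x,\gamma)=u^{(R)}_{\rm root}$ the *signature* of the branch. It does not involve the values fixed at depth $R$, and uniformly
$$\Psi'(x)=\gamma\{1-2U(x,\gamma)\}+O(n^{-2}).\tag{S16}$$

The signature is built from a bounded number of fixed polynomials and sums of $O(L)$ terms. It is therefore a sum of at most $L^C$ monomials
$$\gamma^ie^{-2\gamma(jx+Y)}$$
with coefficients in a fixed finite set. Here $i,j\in\{0,\dots,C\}$, and $Y$ is a sum of at most $C$ integers, each within $L^{2/3}+1$ of $(a-b)L/2$. There are only $O(L^{2/3})$ such monomials.

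Put $r=\lfloor\sqrt{ab}\,L/2\rfloor$. The number of functions that can arise as the sum of the signatures of $r$ regular branches is at most
$$(L^C)^{O(L^{2/3})}=n^{o(1)}.\tag{S17}$$

**Step 4: there are many tied stars.** Give each edge $ij$ the sign $Z_iZ_j$. Call a vertex $o$ *tied* if its ball of radius $R+3$ is a tree and $o$ is the center of a $k$-vertex star in which every vertex $s$ satisfies the following.

- Outside the star, $s$ has exactly $r$ neighbors of each label.
- The $2r$ branches rooted at these neighbors are regular.
- The $r$ branches with positive roots and the $r$ with negative roots have the same sum of signatures.

First consider the Galton–Watson tree in which each vertex has independent $\operatorname{Poi}(aL/2)$ and $\operatorname{Poi}(bL/2)$ numbers of children with its own and the opposite label. By Stirling's formula, for fixed $j$,
$$\mathbb P\{\operatorname{Poi}(aL/2)=r+j\}\,\mathbb P\{\operatorname{Poi}(bL/2)=r\}=n^{-(a+b)/2+\sqrt{ab}+o(1)}=n^{-I+o(1)} .$$
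Take the star formed by the root and its first $k-1$ children of the same label. The first requirement holds at all its vertices with probability $n^{-kI+o(1)}$.

Given this event, the signed branches are i.i.d., whatever their root labels. Each is irregular with probability at most $L^Ce^{-c_0L^{1/3}}$. By (S17) and Cauchy–Schwarz, two independent families of $r$ branches are regular and have equal sums of signatures with probability at least $n^{-o(1)}$. These events are independent over the $k$ star vertices. The root is therefore tied with probability at least $n^{-kI-o(1)}$.

We transfer this to the graph by the usual breadth-first coupling (Mossel, Neeman and Sly, 2015). Condition on labels with $|\sum_iZ_i|\le\sqrt nL$. Outside an event of probability $O(n^{-1})$, the exploration has at most $L^C$ steps. Each step couples binomial and Poisson counts with error at most $L^Cn^{-1/2}$, and a cycle appears with probability at most $L^C/n$. The total error is negligible because $kI<1/2$.

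The expected number of tied vertices is thus at least $n^{1-kI-o(1)}$. This count satisfies the hypotheses of (S12). For small $\epsilon$ it is therefore at least $n^{1-kI-\epsilon/2}$ whp. As degrees are $O(L)$, a greedy choice gives $N$ tied vertices at mutual distances greater than $2R+8$.

**Step 5: reversing a star.** Fix a chosen star $\mathcal S$ with center $o$. Whp $|\tilde\gamma-\tau|\le|\tau|/8$. Its branch vertices at depth at most $R$ have $\ell_v=(\psi+o(1))L$. By (S1), they satisfy $(1-Z_v\tilde q_v)/2\le n^{-\psi/2}$.

Keep $q=\tilde q$ except on $\mathcal S$ and on the free vertices of its branches. Maximize $F_{\tilde\gamma}$ over the free vertices as in Step 3, with $p_v=Z_vq_v$. Up to a constant, the result is
$$\mathcal E(q_{\mathcal S})=\tilde\gamma\sum_{s\in\mathcal S\setminus\{o\}}q_oq_s+\sum_{s\in\mathcal S}\{\operatorname{Ent}(q_s)+\Psi_s^+(q_s)+\Psi_s^-(-q_s)\}.$$
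Here $\Psi_s^\pm$ is the sum of $\Psi$ over the branches at $s$ with root label $\pm1$.

By (S16) and the equality of the signature sums, $\Psi_s^+-\Psi_s^-$ has derivative $O(Ln^{-2})$. Hence
$$|\mathcal E(q_{\mathcal S})-\mathcal E(-q_{\mathcal S})|\le n^{-1}.$$

Let $\tilde q+\Delta^o$ equal $-\tilde q$ on $\mathcal S$ and be optimal, in the above sense, on the free vertices. Since $\tilde q$ is a candidate in the maximization defining $\mathcal E(\tilde q_{\mathcal S})$,
$$F_{\tilde\gamma}(\tilde q+\Delta^o)\ge F_{\tilde\gamma}(\tilde q)-n^{-1},\qquad\|\Delta^o\|_1\le2k+L^Cn^{-\psi/2}\le C.$$

To bound $\Delta^o$ from below, now vary only $q_{\mathcal S}$. The fitted values at the outside neighbors of each star vertex sum to $O(Ln^{-\psi/2})$. By (S14), the null objective equals
$$\text{const}+\tau\sum_{s\in\mathcal S\setminus\{o\}}q_oq_s+\sum_{s\in\mathcal S}\operatorname{Ent}(q_s)+o(1),$$
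uniformly in $q_{\mathcal S}$ and in the star. The Hessian of the limiting function at zero has the eigenvalue $|\tau|\sqrt{k-1}-1$, which is positive by (4.1). Its maximum therefore exceeds its value at zero by a constant. Optimality of $\tilde q$ gives $\|\Delta^o\|_2\ge2\|\tilde q_{\mathcal S}\|_2\ge c_0$.

The supports of different $\Delta^o$ are disjoint and nonadjacent, so their effects on $F_{\tilde\gamma}$ add. By (S14), any set of reversals lowers the null objective by at most
$$N/n+CNL\mu/n\le Nn^{-kI+(k+2)\epsilon}.\qquad∎$$

## S.6. Proofs of Theorem 4.3(2) and Corollary 4.4

*Proof of Theorem 4.3(2).* By (S9) and Lemma S.4(c), $\mathcal Z_n\le O_P(1+\mu/\sqrt n)$. As $\epsilon$ is arbitrarily small, this gives the upper bound.

For the lower bound, condition on $(Z,A)$ in the event of Proposition 4.2. The vectors $y_j=\sum_i\Delta^j_ix_i$ are independent and centered. For fixed $\beta$,
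$$\mathbb E\langle y_j,\beta\rangle^2\ge c_0V(\beta),\qquad\mathbb E\langle y_j,\beta\rangle^4\le CV(\beta)^2 .$$
Hölder's inequality gives
$$\mathbb E\langle y_j,\beta\rangle_+=\tfrac12\mathbb E|\langle y_j,\beta\rangle|\ge c_0V(\beta)^{1/2}.$$
Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) give
$$\mathbb E\sup_{\|\beta\|\le1}\Big|\sum_j\{\langle y_j,\beta\rangle_+-\mathbb E\langle y_j,\beta\rangle_+\}\Big|\le4\Big(\sum_j\mathbb E\|y_j\|^2\Big)^{1/2}\le C\sqrt{ND}=o(N).$$
By Lemma S.4(c), both $\|\beta^*\|$ and $V(\beta^*)^{1/2}$ are whp of order $s_n$. Consequently, whp,
$$\sum_j\langle y_j,\beta^*\rangle_+\ge c_0Ns_n .$$

Let $q$ be $\tilde q$ plus those $\Delta^j$ for which $\langle y_j,\beta^*\rangle>0$. Evaluate $F$ at the feasible point $(q,\tilde S,\tilde\alpha,\beta^*)$. Proposition 4.2 and (S8) yield
$$T_n\ge\frac n2\|\beta^*\|^2+c_0Ns_n-Nn^{-kI+(k+2)\epsilon}-o_P(\sqrt D).$$
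Since $kI>(1-c)/2$, the third term is $o(Ns_n)$ for small $\epsilon$. By (S9), the same lower bound holds for $W_n$. After standardization,
$$\mathcal Z_n\ge c_0N/\sqrt n-O_P(1)\ge c_0n^{1/2-kI-\epsilon}-O_P(1).$$
As $\epsilon$ is arbitrarily small, the theorem follows. ∎

*Proof of Corollary 4.4.* We have $k>1+\tau^{-2}$ and $1-\operatorname{sech}\tau\ge\tau^2/(2+\tau^2)$. Therefore
$$d_*(\tau)<\frac{2+\tau^2}{2+2\tau^2}<1,$$
and Theorem 4.3(1) applies whenever $\bar d\ge1$.

As $\tau\to0$, $k\tau^2\to1$ and so $d_*(\tau)\to1$. Given $d<1$, choose a small $\tau$ with $\tau^{-2}$ not an integer and $d_*(\tau)>d$. Then choose $0<c<\min(1/5,1/k)$. For $\bar d$ slightly below $d_*(\tau)$, we have $\bar d>d$, $c<2I$ and $(1-c)/(2k)<I<1/(2k)$. Theorem 4.3(2) applies. ∎
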